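\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Asynchronous Stochastic Gradient Descent for Networked Systems: A Local Algorithm with a Two-Hop Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonsmooth convex data fitting on a network of $N$ nodes. In each time slot, one random node draws one stochastic subgradient and exchanges messages with its neighbors. For a $k$-regular graph with spectral gap $\gamma$, the convergence theorem of Zhang (2017) gives accuracy $\epsilon$ after $O(N^3/(k\gamma\epsilon^2))$ slots. Later methods either keep a mixing factor in the leading term or use order $N/\epsilon^2$ subgradients.

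We give a single-loop algorithm, with a constant number of vectors per node and per message, that needs $O(K/\epsilon^2+N\Gamma/\epsilon)$ slots on any connected graph. Here $K=\sum_i1/\Delta_i$, where $\Delta_i$ is the number of nodes within two hops of node $i$. The factor $\Gamma$ is at most of the order of the radius, and at most $\sqrt{2/(k\gamma)}$ for a $k$-regular graph. The spectral gap thus leaves the leading term, and $K$ can be as small as $N/(k^2+1)$. The disagreement between nodes after $T$ slots is $O(1/T)$. Up to a constant, no algorithm has a better leading term on any graph whose two-hop neighborhoods have comparable sizes, such as a vertex-transitive or bounded-degree graph. On cycles and tori both terms are optimal. The speedup extends to strongly convex problems.
\end{abstract}

\section{Introduction}

When training data are spread over many devices, it is desirable to run stochastic gradient descent (SGD) without a server and without rounds in which all devices wait for each other. Zhang \cite{zhang} proposed such a scheme. A random node wakes up, and it either takes a stochastic subgradient step or averages its variable with those of its neighbors. Using the random projection theory of Wang \textit{et al.} \cite{wang}, Zhang showed that consensus and optimality are reached almost surely. The speed is governed by a constant $C$, and $C\ge(k+1)\gamma/N^2$ for a $k$-regular graph. Here $\gamma=1-\sigma_2^2$, and $\sigma_2$ is the second largest singular value of the averaging matrix. Summing the recursion in \cite[Theorem 2]{zhang} with the best stepsize gives an error of order $\sqrt{N/(CT)}$ after $T$ slots.

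Three lines of work give better guarantees for Lipschitz convex losses. The first keeps the combination of subgradient steps and averaging. Even, Koloskova and Massouli\'e \cite[Theorem 1]{even} obtain the complexity $O(\sqrt N/(\bar\rho\epsilon^2))$ when one uniformly random node computes per slot. Their mixing rate $\bar\rho$ is of order $k\gamma/N$ for neighborhood averaging. The second line passes one iterate along a random walk \cite{johansson,duchi}, and pays for the mixing time $t_{\rm mix}$ of the walk. The third uses primal--dual methods with inner loops. The synchronous methods of Scaman \textit{et al.} \cite{scaman} and Lan, Lee and Zhou \cite{llz} remove the spectral gap from the subgradient count, but each of the $N$ nodes computes order $1/\epsilon^2$ subgradients. Lan and Zhou \cite{lz} give an asynchronous method of this type, whose sample bound also grows with $N$. Table~\ref{tab} collects these rates. More recent work treats last iterates of the synchronous subgradient method \cite{wu}, asynchronous gossip with exact proximal steps \cite{vanelst}, and smooth losses \cite{kluger}.

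\begin{table}[h]
\centering
\caption{Order of the cost of accuracy $\epsilon$ on a $k$-regular graph, with unit Lipschitz constant and initial distance. A slot allows one subgradient.}\label{tab}
\begin{tabular}{ll}
\hline
Method & Cost\\ \hline
Neighborhood averaging, analysis of \cite{zhang} & $N^3/(k\gamma\epsilon^2)$ slots\\
Neighborhood averaging, analysis of \cite{even} & $N^{3/2}/(k\gamma\epsilon^2)$ slots\\
Random walk \cite{johansson,duchi}, moved when a neighbor wakes up & $Nt_{\rm mix}/(k\epsilon^2)$ slots, up to logarithms\\
Synchronous primal--dual \cite{scaman,llz} & $N/\epsilon^2$ subgradients, plus communication rounds\\
This paper, with $N/(k^2+1)\le K\le N/(k+1)$ & $K/\epsilon^2+N/(\epsilon\sqrt{k\gamma})$ slots\\ \hline
\end{tabular}
\end{table}

In this paper we show that a local algorithm can avoid the mixing factor and, at the same time, gain a factor equal to the size of a two-hop neighborhood. No smoothness is needed, and the local losses may be unrelated. Our contributions are the following.
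\begin{itemize}
\item We reformulate the problem so that the variables at which subgradients are taken are separate from the variables that must agree. The former are never averaged: a node simply copies the most recent one it can see.
\item We prove the rate in the last row of Table~\ref{tab}, and its analogue for every connected graph, with explicit constants. The leading term improves on \cite{zhang} by a factor of order at least $N^2/\gamma$, on \cite{even} by at least $\sqrt N/\gamma$, and on the subgradient count of \cite{scaman,llz} by a factor between $k$ and $k^2$. The disagreement falls from $O(1/\sqrt T)$ in \cite{zhang} to $O(1/T)$.
\item We prove lower bounds for all randomized algorithms on each fixed graph. They match our leading term, for convex and for strongly convex losses, whenever the two-hop neighborhoods have comparable sizes.
\end{itemize}

\section{Problem Description}

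The nodes $1,\dots,N$, with $N\ge2$, form a connected undirected graph. Let $S_i$ consist of node $i$ and its neighbors. Let $H_i=\{l:S_l\cap S_i\neq\emptyset\}$ be the set of nodes within two hops of $i$, and put
\[
\Delta_i=|H_i|,\qquad \Delta=\max_i\Delta_i,\qquad K=\sum_{i=1}^N\frac1{\Delta_i}.
\]
Node $i$ has an expected loss $f_i$, and the network must solve
\begin{equation}\label{eq:problem}
\min_{\beta\in\X}\ F(\beta)=\frac1N\sum_{i=1}^Nf_i(\beta),
\end{equation}
where $\X\subseteq\mathbb{R}^d$ is closed and convex. The problem of \cite{zhang} is the case $\X=\mathbb{R}^d$. We write $\Pi_\X$ for the Euclidean projection onto $\X$. The following assumption, which corresponds to \cite[Assumption 1(a)--(c)]{wang}, holds throughout.

\begin{assumption}
Each $f_i:\mathbb{R}^d\to\mathbb{R}$ is convex, and \eqref{eq:problem} has a minimizer $\beta^*$ with value $F^*$. From a fresh data sample $\xi$, node $i$ can compute $g_i(\beta,\xi)$ such that $\E g_i(\beta,\xi)\in\partial f_i(\beta)$ and $\E\|g_i(\beta,\xi)\|^2\le B^2$ for all $\beta\in\mathbb{R}^d$.
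\end{assumption}

In particular, each $f_i$ is $B$-Lipschitz.

In slot $t$, a uniformly random node $i_t$ becomes active, independently of the past. It collects one message from each neighbor, makes one oracle call, and broadcasts one message to its neighbors. Nodes do not know who will be active in later slots.

\textbf{Remarks}: (1) A slot contains both a subgradient and an exchange, as an iteration of \cite{wang} does. Algorithm 2 of \cite{zhang} tosses a coin and performs only one of the two, so it is a special case, and one of our slots costs at most two of its operations. (2) Nodes may read the slot number, which the stepsizes in \cite{zhang} also require. No node waits for another node to become active.

\section{Algorithm Design}

\subsection{Problem Reformulation}

Since $f_i$ is $B$-Lipschitz, $f_i(p)\le f_i(w)+B\|p-w\|$, with equality at $w=p$. Hence \eqref{eq:problem} is equivalent to
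\begin{equation}\label{eq:reform}
\begin{aligned}
\min_{w_i\in\X,\ q_j\in\X,\ p_i\in\mathbb{R}^d}\quad&\frac1N\sum_{i=1}^N\big(f_i(w_i)+B\|p_i-w_i\|\big)\\
\text{s.t.}\quad&p_i=q_j\quad\text{for all } i \text{ and all } j\in S_i .
\end{aligned}
\end{equation}
The unknown losses involve only the \emph{query variables} $w_i$. The \emph{consensus variables} $p_i,q_j$ see only a norm, whose proximal map is explicit.

The next condition takes the place of the linear regularity condition of \cite{zhang,wang}. Let $\mu$ be a probability vector with all $\mu_j\ge1/(2N)$. We call $(\mu,\Gamma)$ \emph{admissible} if, for all vectors $p_1,\dots,p_N,q_1,\dots,q_N$,
\begin{equation}\label{eq:adm}
\frac1N\sum_{i=1}^N\sum_{j=1}^N\mu_j\|p_i-q_j\|\le\Gamma\Big(\sum_{i=1}^N\sum_{j\in S_i}\mu_j\|p_i-q_j\|^2\Big)^{1/2}.
\end{equation}
Lemma~\ref{lem:gamma} below gives admissible pairs for all graphs. We fix one such pair.

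\subsection{A Distributed Algorithm}

Node $j$ starts from a point $\beta_j^0\in\X$. These points may be random, provided they are independent of the run. We assume
\begin{equation}\label{eq:init}
\frac1N\sum_j\E\|\beta_j^0-\beta^*\|^2\le R^2,\qquad\sum_j\mu_j\E\|\beta_j^0-\beta^*\|^2\le R^2 .
\end{equation}
For a common starting point $\beta^0$ this just says $\|\beta^0-\beta^*\|\le R$. For a horizon $T$, set
\begin{equation}\label{eq:par}
\alpha=\frac{R}{2B\sqrt{KT}},\quad M=\frac BR\big(2\sqrt{KT}+4\Gamma N\big),\quad m_j=M\mu_j,\quad M_i=\sum_{j\in S_i}m_j .
\end{equation}
Node $j$ stores vectors $z_j,s_j,y_j$, and the last query variable $\omega_j$ that it received, together with its time stamp $\tau_j$. Its current estimate of the solution is always
\begin{equation}\label{eq:q}
q_j=\Pi_\X\Big(z_j-\frac{s_j}{|S_j|\,m_j}\Big).
\end{equation}
In Alg.~\ref{alg}, $\mathrm{clip}_B$ is the projection onto the ball of radius $B$ about the origin.

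\begin{algorithm}[h]
\caption{An algorithm for \eqref{eq:reform}}\label{alg}
\begin{algorithmic}[1]
\STATE Each node $j$ sets $z_j=\omega_j=\beta_j^0$, \ $s_j=y_j=0$, \ $\tau_j=0$.
\FOR{$t=1,\dots,T$, with active node $i=i_t$}
\STATE Collect $(q_j,\omega_j,\tau_j)$ from all $j\in S_i$.
\STATE Let $w$ be the $\omega_j$ with the largest stamp, preferring $\omega_i$ in a tie.
\STATE $v=\big(2y_i+\sum_{j\in S_i}m_jq_j\big)/M_i$, \quad $y^+=\mathrm{clip}_B\big(\tfrac{M_i}{2}(v-w)\big)$, \quad $p=v-2y^+/M_i$.
\STATE Draw a sample $\xi$. Set $w^+=\Pi_\X\big(w-\tfrac{N\alpha}{\Delta_i}(g_i(w,\xi)-y^+)\big)$ and $y_i\leftarrow y^+$.
\STATE Broadcast $(p,w^+)$. Each $j\in S_i$, using the $q_j$ that it sent, sets\\
\quad $s_j\leftarrow s_j+\tfrac{m_j}{2}(q_j-p)$, \quad $z_j\leftarrow\tfrac12(q_j+p)$, \quad $(\omega_j,\tau_j)\leftarrow(w^+,t)$.
\ENDFOR
\STATE Node $j$ returns $\hat\beta_j=\frac1T\sum_{t=1}^Tq_j^t$, where $q_j^t$ is $q_j$ at the start of slot $t$.
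\end{algorithmic}
\end{algorithm}

\paragraph{Gradient Descent} Lines 4 and 6 take the most recent query variable and move it by one subgradient step. After the broadcast, the result is the most recent one for all $\Delta_i$ nodes within two hops. One oracle call therefore advances $\Delta_i$ nodes, which is the source of the speedup. The work that is overwritten is balanced, in expectation, by the work that is duplicated.

\paragraph{Consensus} Line 5 is a proximal step for $B\|\cdot-w\|$, and line 7 updates multipliers for the constraints in \eqref{eq:reform}. The two parts are coupled only through $y^+$. Its norm is at most $B$ however poorly the graph is connected, which keeps the spectral gap out of the leading term.

Several ingredients come from earlier work. The consensus step follows the primal--dual coordinate method of Alacaoglu, Fercoq and Cevher \cite{purecd}. A gossip version of that method with aggregated multipliers appears in \cite{vanelst}. Replacing a proximal step by subgradient steps is the idea of sliding \cite{llz}, although we need no inner loop. Coupling two copies of a variable by a multiplier or a distance penalty is used in \cite{asgari,cutkosky}. Overwriting is the update of the voter model \cite{holley}, and the ancestry of a query variable is a random-walk iteration as in \cite{johansson}. Sums of inverse neighborhood sizes occur in cooperative online learning \cite{cesa}, where the loss does not depend on the active node. The new point is that overwriting has small expected regret for node-dependent losses, and that this regret pays for all the missing proximal steps at once.

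\subsection{Theoretical Results}

As in \cite{zhang}, let $DF$ and $DO$ be the distances from the vector of local outputs to the set of consensus vectors and to the set of optimal consensus vectors.

\begin{theorem}[Feasibility and Optimality]\label{thm:as}
Let all nodes start from $\beta^0$, and replace $\X$ by its intersection with the ball of radius $R$ about $\beta^0$. Run Alg.~\ref{alg} from $\beta^0$ with $T=2,4,8,\dots$ in turn, and let each node report its output from the last completed run. Then $DF\to0$ and $DO\to0$ almost surely.
\end{theorem}

For rates we use the mean suboptimality and the mean disagreement of the outputs,
\[
\Opt=\sum_j\mu_j\big(F(\hat\beta_j)-F^*\big),\qquad \Dis=\sum_{j,l}\mu_j\mu_l\|\hat\beta_j-\hat\beta_l\| .
\]
The corresponding uniform means are at most $2\,\Opt$ and $4\,\Dis$. The next theorem is our main result.

\begin{theorem}[Convergence Speed]\label{thm:main}
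On every connected graph and for every $T\ge1$, Alg.~\ref{alg} satisfies
\[
\E[\Opt]\le BR\Big(3\sqrt{\frac KT}+\frac{4\Gamma N}{T}\Big),\qquad \big(\E[\Dis^2]\big)^{1/2}\le\frac{12R\,\Gamma N}{T}.
\]
\end{theorem}

For a $k$-regular graph, let $A$ be the averaging matrix, with $A_{ij}=1/(k+1)$ for $j\in S_i$ and $A_{ij}=0$ otherwise. Its second largest singular value satisfies $\sigma_2<1$.

\begin{lemma}\label{lem:gamma}
(a) For a $k$-regular graph, the uniform $\mu$ is admissible with
\[
\Gamma=\frac1{\sqrt{(k+1)(1-\sigma_2)}}\le\sqrt{\frac{2}{(k+1)\gamma}} .
\]
(b) For any connected graph of radius $r_0$, some $\mu$ is admissible with $\Gamma=6(r_0+1)$.
\end{lemma}

Restarting in the usual way \cite{hazan} gives a faster rate under quadratic growth, and hence under strong convexity.

\begin{corollary}\label{cor:sc}
Suppose $F(\beta)-F^*\ge\frac\kappa2\|\beta-\beta^*\|^2$ on $\X$, and let $0<\epsilon\le B^2/(2\kappa)$. Then Alg.~\ref{alg} with restarts attains $\E[\Opt]\le\epsilon$ in
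\[
O\Big(\frac{KB^2}{\kappa\epsilon}+\frac{\Gamma NB}{\sqrt{\kappa\epsilon}}\Big)\ \text{slots}.
\]
\end{corollary}

Our lower bounds allow any randomized algorithm that respects the slot model, with unlimited memory and message length. Its output $\hat\beta\in\X$ may be computed from the final memories of all nodes. Taking $\hat\beta=\sum_j\mu_j\hat\beta_j$ shows that the bounds apply to $\Opt$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix a connected graph and $T\ge(N/\Delta)\log_2(4N)$, and let $d$ be large enough. In (a) and (b), let $\X$ be $\mathbb{R}^d$ or the ball of radius $R$ about $\beta^0=0$, and consider instances with $\|\beta^*\|\le R$.
\begin{itemize}
\item[(a)] Every algorithm has an instance with $\E F(\hat\beta)-F^*\ge\frac{BR}{6}\sqrt{N/(\Delta T)}$.
\item[(b)] Suppose two sets of at least $N/4$ nodes are at distance $r\ge1$. Then every algorithm has an instance with $\E F(\hat\beta)-F^*\ge\frac{BR}{200}\min\{1,\,rN/(\Delta T)\}$.
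\item[(c)] For each $\kappa>0$ there is a ball $\X$ such that every algorithm has an instance, $\kappa$-strongly convex on $\X$, with $\E F(\hat\beta)-F^*\ge B^2N/(288\,\kappa\Delta T)$.
\end{itemize}
These bounds hold even if the oracle returns exact values and subgradients.
\end{theorem}

All proofs are in the Appendix.

\textbf{Remarks}: (a) The leading term of Theorem~\ref{thm:main} is $18\sqrt{K\Delta/N}$ times the bound in Theorem~\ref{thm:lower}(a). We have $K\Delta/N=1$ for every vertex-transitive graph, every regular graph of girth at least five, and every graph of diameter at most two. The ratio is bounded when the degrees are bounded, and when the minimum degree is proportional to $N$. On all these graphs, the leading terms of Theorem~\ref{thm:main} and Corollary~\ref{cor:sc} are optimal up to constants. (b) We do not claim optimality when the $\Delta_i$ are very uneven. The $1/T$ term is shown to be optimal only for families such as the lattices in Sec.~\ref{sec:ex}.

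\section{Discussions of Practical Implementations}

\subsection{Node Selection and Parameters}
Nodes are selected as in \cite{zhang}. Node $i$ needs $|S_i|$, $\Delta_i$, the weights $m_j$ of its neighborhood, $B$ and $N\alpha$. The proof of Theorem~\ref{thm:main} remains valid if $K$ is replaced by an upper bound, both in \eqref{eq:par} and in the conclusion. For example, $K\le N/(k+1)$ when all degrees are at least $k$. If the horizon is unknown, the schedule of Theorem~\ref{thm:as} can be used. After $t\ge2$ slots its last completed run has length at least $t/4$, so the same rates hold at all times up to constants.

\subsection{Communication Overhead}
Each message holds two vectors and a time stamp. Each node stores five vectors whatever its degree, one of them being the running sum for $\hat\beta_j$. Since $q_j$ changes only when $j$ takes part in an exchange, that sum can be updated at those moments from the stamp $\tau_j$. Alg.~\ref{alg} communicates in every slot. If messages cost far more than samples, sliding methods \cite{llz,lz} may be preferable.

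\subsection{Update Conflict}
An activation of $i$ reads and writes only the nodes of $S_i$. Two activations with disjoint neighborhoods can therefore run at the same time. Overlapping ones can be ordered by the local locks suggested in \cite{zhang}. Our analysis treats each activation as atomic.

\section{Examples}\label{sec:ex}

We report no simulations. Instead we evaluate the bounds on some standard networks, with $BR=1$. Statements about the optimal error refer to large $d$ and to the range of $T$ in Theorem~\ref{thm:lower}.

\subsection{Well-Connected Graphs}
If the diameter is at most two, then $K=1$, and the leading term has the order of centralized sequential SGD. A $k$-regular graph of girth at least five has $K=N/(k^2+1)$. The hypercube has $k=\log_2N$, $\Delta_i=\Theta(k^2)$ and $\sigma_2=(k-1)/(k+1)$. Hence $O(N/(\epsilon\log N)^2+N/\epsilon)$ slots suffice, whereas the bound of \cite{zhang} is $O(N^3/\epsilon^2)$.

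\subsection{Cycles and Tori}
A torus of fixed dimension $D$ with equal sides has bounded degree and radius $\Theta(N^{1/D})$. It also has two slabs of at least $N/4$ nodes at distance $\Theta(N^{1/D})$. Returning $\beta^0$ has error at most $1$. By Theorems~\ref{thm:main} and \ref{thm:lower}, the optimal error is therefore
\[
\Theta\big(\min\{1,\ \sqrt{N/T}+N^{1+1/D}/T\}\big).
\]
On the cycle, $O(N/\epsilon^2+N^2/\epsilon)$ slots suffice, whereas the bound of \cite{zhang} is $O(N^5/\epsilon^2)$.

\subsection{Ring Lattices}
Join each node of a ring to the $k/2$ nearest nodes on each side, where $k/4$ is an integer dividing $N$ and $N\ge4k$. Cut the ring into groups of $k/4$ consecutive nodes, and let one member of each group store a state for the group. An active node can reach the states of its own group and of the two adjacent groups. It is a uniformly random member of its group, so its oracle is a valid oracle for the mean loss of the group. We can thus run Alg.~\ref{alg} on a cycle of $4N/k$ groups. The original graph has $\Delta=2k+1$ and $r=\Theta(N/k)$. So the optimal error, for every such degree $k$, is
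\[
\Theta\big(\min\{1,\ \sqrt{N/(kT)}+N^2/(k^2T)\}\big).
\]

\section{Conclusion}
We separated the variables used for subgradients from those used for consensus, and let the former be overwritten instead of averaged. The resulting local algorithm has a leading term that depends only on the sizes of the two-hop neighborhoods, and this term is optimal when those sizes are comparable. It remains to find equally simple optimal algorithms for very irregular graphs and for unequal activation rates.

\appendix

\subsection{Proof of Lemma~\ref{lem:gamma}}

(a) Write $p_i=p^\circ+p_i'$ and $q_j=q^\circ+q_j'$, where $p^\circ,q^\circ$ are the means over the nodes. Put $P=\sum_i\|p_i'\|^2+\sum_j\|q_j'\|^2$. By the Cauchy--Schwarz inequality, the square of the left side of \eqref{eq:adm} is at most
\[
\frac1{N^2}\sum_{i,j}\|p_i-q_j\|^2=\|p^\circ-q^\circ\|^2+\frac PN .
\]
The matrix $A$ is symmetric and doubly stochastic, so $2\sum_{i,j}A_{ij}\ip{p_i'}{q_j'}\le\sigma_2P$. Therefore
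\begin{align*}
\frac1N\sum_i\sum_{j\in S_i}\|p_i-q_j\|^2
&=(k+1)\Big(\|p^\circ-q^\circ\|^2+\frac PN-\frac2N\sum_{i,j}A_{ij}\ip{p_i'}{q_j'}\Big)\\
&\ge(k+1)(1-\sigma_2)\Big(\|p^\circ-q^\circ\|^2+\frac PN\Big).
\end{align*}
This gives \eqref{eq:adm}. Also $\gamma\le2(1-\sigma_2)$.

(b) Take a spanning tree of depth $r_0$ with root $o$. Let $\mathcal T_c$ be the subtree rooted at $c$, and put $n_c=|\mathcal T_c|$ and $n=\sum_cn_c$. Each node lies in at most $r_0+1$ of these subtrees. Hence $n\le(r_0+1)N$ and $\sum_{j\in\mathcal T_c}n_j\le(r_0+1)n_c$. Define
\[
\mu_c=\frac{n_c}{2n}+\frac1{2N}.
\]
Let $a_c=\|p_c-q_c\|$ and $b_c=\|p_c-q_{\mathrm{parent}(c)}\|$, with $b_o=0$. A parent has at least the weight of its child, so the double sum on the right of \eqref{eq:adm} is at least $\sum_c\mu_c(a_c^2+b_c^2)$.

Both $\|p_i-q_o\|$ and $\|q_i-q_o\|$ are at most the sum of $a_c+b_c$ over the nodes $c$ of the tree path from $i$ to $o$. The left side of \eqref{eq:adm} is thus at most $\sum_c\big(n_c/N+\mu(\mathcal T_c)\big)(a_c+b_c)$. Moreover,
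\[
\frac{n_c}N+\mu(\mathcal T_c)\le\frac{3n_c}{2N}+\frac{(r_0+1)n_c}{2n}\le\frac{2(r_0+1)n_c}{n}\le4(r_0+1)\mu_c .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:adm} with the constant $4\sqrt2(r_0+1)\le6(r_0+1)$. \done

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\E_t$ denote expectation given everything before slot $t$. For \emph{every} node $i$, let $w_i,y_i^+,p_i$ be the values of $w,y^+,p$ that it would compute if it were active in slot $t$. They do not depend on the new sample, so they are determined before slot $t$. We write a superscript $t$ only when it is needed. Put
\[
\bar g_i=\E_\xi\, g_i(w_i,\xi),\qquad\delta_{ij}=\frac{m_j}2(q_j-p_i)\quad(j\in S_i).
\]
Sums over $(i,j)$ run over all ordered pairs with $j\in S_i$, or equivalently $i\in S_j$. All vectors below are square integrable, by induction on $t$.

For the analysis only, introduce multipliers $\lambda_{ij}$. They start at $0$, and $\lambda_{ij}$ increases by $\delta_{ij}$ whenever $i$ is active. At all times,
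\begin{equation}\label{eq:inv}
s_j=\sum_{i\in S_j}\lambda_{ij},\qquad y_i=\sum_{j\in S_i}\lambda_{ij},\qquad y_i^+=\sum_{j\in S_i}(\lambda_{ij}+\delta_{ij}).
\end{equation}
The first identity follows from line 7. The other two follow by induction, since line 5 gives $y_i+\sum_{j\in S_i}\delta_{ij}=\frac{M_i}2(v-p_i)=y_i^+$.

\medskip\noindent\textit{Step 1: splitting the loss.}
We claim that $\ip{y_i^+}{p_i-w_i}=B\|p_i-w_i\|$. If the clipping in line 5 is inactive, then $p_i=w_i$. Otherwise, with $u=(v-w_i)/\|v-w_i\|$, we have $y_i^+=Bu$ and $p_i-w_i=(\|v-w_i\|-2B/M_i)u$, where the coefficient is positive. The claim holds in both cases.

By the Lipschitz property, $f_i(p_i)\le f_i(w_i)+\ip{y_i^+}{p_i-w_i}$. By convexity, $f_i(w_i)-f_i(\beta^*)\le\ip{\bar g_i}{w_i-\beta^*}$. Adding the two,
\begin{equation}\label{eq:split}
f_i(p_i)-f_i(\beta^*)\le\ip{\bar g_i-y_i^+}{w_i-\beta^*}+\ip{y_i^+}{p_i-\beta^*}.
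\end{equation}

\medskip\noindent\textit{Step 2: the query variables.}
Suppose $i$ is active in slot $t$ and broadcasts $w_i^+$. If $l\in H_i$, some node of $S_l$ receives the stamp $t$, so $w_l^{t+1}=w_i^+$. If $l\notin H_i$, no record in $S_l$ changes, so $w_l^{t+1}=w_l^t$. Define
\[
\Phi_t=\frac1{2N\alpha}\sum_l\|w_l^t-\beta^*\|^2,\qquad\eta_i=\frac{N\alpha}{\Delta_i}.
\]
The relation $l\in H_i$ is symmetric, so $\sum_i\sum_{l\in H_i}\|w_l-\beta^*\|^2=\sum_i\Delta_i\|w_i-\beta^*\|^2$. Hence
\begin{align}
\E_t\Phi_{t+1}-\Phi_t
&=\frac1N\sum_i\frac1{2N\alpha}\Big(\Delta_i\E_\xi\|w_i^+-\beta^*\|^2-\sum_{l\in H_i}\|w_l-\beta^*\|^2\Big)\nonumber\\
&=\frac1N\sum_i\frac1{2\eta_i}\Big(\E_\xi\|w_i^+-\beta^*\|^2-\|w_i-\beta^*\|^2\Big)\nonumber\\
&\le-\frac1N\sum_i\ip{\bar g_i-y_i^+}{w_i-\beta^*}+2\alpha B^2K.\label{eq:phi}
\end{align}
The last line uses the nonexpansiveness of $\Pi_\X$, the bound $\E_\xi\|g_i(w_i,\xi)-y_i^+\|^2\le4B^2$, and $\frac1N\sum_i\eta_i=\alpha K$.

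\medskip\noindent\textit{Step 3: the consensus variables.}
Define
\[
\Lambda_t=\sum_{(i,j)}\frac{\|\lambda_{ij}^t\|^2}{m_j},\qquad V_t=\Lambda_t+\sum_j\frac{m_j}2\|z_j^t-\beta^*\|^2,\qquad D_t=\frac1N\sum_{(i,j)}\frac{\|\delta_{ij}^t\|^2}{m_j}.
\]
The projection in \eqref{eq:q} gives $\ip{z_j-s_j/(|S_j|m_j)-q_j}{q_j-\beta^*}\ge0$. It follows that
\[
\frac{m_j}2\|z_j-\beta^*\|^2\ge\frac{m_j}2\|q_j-\beta^*\|^2+\frac{\ip{s_j}{q_j-\beta^*}}{|S_j|}.
\]
If $i\in S_j$ is active, then $z_j$ becomes $q_j-\delta_{ij}/m_j$. The term $\frac{m_j}2\|z_j-\beta^*\|^2$ then increases by at most
\[
-\Big\langle\frac{s_j}{|S_j|}+\delta_{ij},\,q_j-\beta^*\Big\rangle+\frac{\|\delta_{ij}\|^2}{2m_j}.
\]
By \eqref{eq:inv}, the sum of these bounds over $i\in S_j$ equals
\[
\sum_{i\in S_j}\Big(-\ip{\lambda_{ij}+\delta_{ij}}{q_j-\beta^*}+\frac{\|\delta_{ij}\|^2}{2m_j}\Big).
\]
When $i$ is active, the term $\|\lambda_{ij}\|^2/m_j$ changes by exactly
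\[
\frac{2\ip{\lambda_{ij}+\delta_{ij}}{\delta_{ij}}-\|\delta_{ij}\|^2}{m_j}=\ip{\lambda_{ij}+\delta_{ij}}{q_j-p_i}-\frac{\|\delta_{ij}\|^2}{m_j}.
\]
Each node is active with probability $1/N$. When we add the two contributions, $q_j$ cancels from the inner products, and \eqref{eq:inv} yields
\begin{equation}\label{eq:V}
\E_tV_{t+1}-V_t\le-\frac1N\sum_i\ip{y_i^+}{p_i-\beta^*}-\frac{D_t}2 .
\end{equation}

\medskip\noindent\textit{Step 4: summing over the slots.}
Let $\bar p_i=\frac1T\sum_tp_i^t$ and $U=\E\Lambda_{T+1}+\frac12\sum_t\E D_t$. By \eqref{eq:init}, $\E\Phi_1\le R^2/(2\alpha)$ and $\E V_1\le MR^2/2$. We combine \eqref{eq:split}--\eqref{eq:V}, sum over $t$, and apply Jensen's inequality to each $f_i$. With \eqref{eq:par}, this gives
\begin{equation}\label{eq:sum}
T\,\E\Big[\frac1N\sum_if_i(\bar p_i)-F^*\Big]+U\le\frac{R^2}{2\alpha}+2\alpha B^2KT+\frac{MR^2}2=BR\big(3\sqrt{KT}+2\Gamma N\big).
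\end{equation}

\medskip\noindent\textit{Step 5: the constraint residual.}
Put $\rho^2=\sum_{(i,j)}\mu_j\|\bar p_i-\hat\beta_j\|^2$ and
\[
e_{ij}=\sum_{t=1}^T\Big(\mathbf 1\{i_t=i\}-\frac1N\Big)\delta_{ij}^t .
\]
Since $\delta_{ij}^t$ is determined before slot $t$, the summands are martingale differences. The indicator has variance at most $1/N$, so $\E\sum_{(i,j)}\|e_{ij}\|^2/m_j\le\sum_t\E D_t$. Also
\[
\lambda_{ij}^{T+1}-e_{ij}=\frac1N\sum_t\delta_{ij}^t=\frac{m_jT}{2N}\big(\hat\beta_j-\bar p_i\big).
\]
Using $\|a-b\|^2\le3\|a\|^2+\frac32\|b\|^2$, we obtain
\begin{equation}\label{eq:rho}
\E\rho^2=\frac{4N^2}{MT^2}\,\E\sum_{(i,j)}\frac{\|\lambda_{ij}^{T+1}-e_{ij}\|^2}{m_j}\le\frac{12N^2U}{MT^2}.
\end{equation}

\medskip\noindent\textit{Step 6: conclusion.}
We have $f_i(\hat\beta_j)\le f_i(\bar p_i)+B\|\bar p_i-\hat\beta_j\|$ and $\|\hat\beta_j-\hat\beta_l\|\le\|\bar p_i-\hat\beta_j\|+\|\bar p_i-\hat\beta_l\|$ for all $i,j,l$. Averaging these and applying \eqref{eq:adm},
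\[
\Opt\le\frac1N\sum_if_i(\bar p_i)-F^*+B\Gamma\rho,\qquad\Dis\le2\Gamma\rho .
\]
By \eqref{eq:rho} and $M\ge4B\Gamma N/R$,
\[
TB\Gamma\,\E\rho\le B\Gamma N\sqrt{\frac{12U}M}\le\frac U2+\frac{6B^2\Gamma^2N^2}M\le\frac U2+\frac32BR\,\Gamma N .
\]
Together with \eqref{eq:sum}, this shows
\[
T\,\E[\Opt]+\frac U2\le BR\Big(3\sqrt{KT}+\frac72\Gamma N\Big).
\]
The first claim follows because $U\ge0$. All outputs lie in $\X$, so $\Opt\ge0$, and hence $U\le BR(6\sqrt{KT}+7\Gamma N)\le3MR^2$. Now \eqref{eq:rho} gives $\E\rho^2\le36N^2R^2/T^2$, which proves the second claim. \done

\subsection{Proofs of Theorem~\ref{thm:as} and Corollary~\ref{cor:sc}}

\textit{Theorem~\ref{thm:as}.} The restricted feasible set is compact and contains $\beta^*$. By Theorem~\ref{thm:main}, the expectations of $\Opt+\Dis$ are summable over $T=2,4,8,\dots$. So $\Opt\to0$ and $\Dis\to0$ almost surely. All $\mu_j$ are positive, so the outputs approach each other and $F(\hat\beta_j)\to F^*$ for each $j$. Every limit point of the vector of outputs is therefore an optimal consensus vector. Compactness gives $DO\to0$, and $DF\le DO$. \done

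\textit{Corollary~\ref{cor:sc}.} The growth condition and the Lipschitz property give $\|\beta-\beta^*\|\le2B/\kappa$ on $\X$. For $h\ge1$, let $R_h=2^{-(h-1)/2}\cdot2B/\kappa$. Run $h$ starts from the outputs of the previous run, or from any points of $\X$ if $h=1$. It uses the radius $R_h$ and the horizon
\[
T_h=\Big\lceil\max\Big\{\frac{48^2KB^2}{\kappa^2R_h^2},\ \frac{64\,\Gamma NB}{\kappa R_h}\Big\}\Big\rceil .
\]
If \eqref{eq:init} holds with $R_h$, then Theorem~\ref{thm:main} gives $\E[\Opt]\le\kappa R_h^2/8$. Hence $\sum_j\mu_j\E\|\hat\beta_j-\beta^*\|^2\le R_h^2/4$. Since $\mu_j\ge1/(2N)$, condition \eqref{eq:init} holds with $R_{h+1}$ for the next run.

Stop at the first $h$ with $\kappa R_h^2/8\le\epsilon$. Then $\kappa R_h^2\ge4\epsilon$. As $K\ge1$, rounding up at most doubles each horizon. Summing the two geometric series gives the claim. \done

\subsection{Proof of Theorem~\ref{thm:lower}}

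The hard functions are variants of those in \cite{ny,as,ws}. The use of the depth of the dependency graph and of a random rotation follows \cite{graphoracle}. What is specific to our model is the estimate of the depth. By scaling, take $B=R=1$ in (a) and (b). Put $\sigma=T\Delta/N\ge\log_2(4N)$.

\medskip\noindent\textit{Step 1: depth.}
A \emph{chain} is a sequence of slots $t_1<t_2<\cdots$ with $i_{t_{a+1}}\in H_{i_{t_a}}$ for all $a$. Let $L=\lceil2e\sigma+\log_2(2N)\rceil$, so that $L\le6.5\,\sigma$. The probability that some chain has $L$ elements is at most
\[
\binom TL\Big(\frac\Delta N\Big)^{L-1}\le N\Big(\frac{e\sigma}L\Big)^L\le N2^{-L}\le\frac12 .
\]
Call the schedule $(i_1,\dots,i_T)$ \emph{good} if all its chains have fewer than $L$ elements.

\medskip\noindent\textit{Step 2: the instances.}
Let $u_1,\dots,u_n$ be a uniformly random orthonormal family in $\mathbb{R}^d$. Let $\theta>0$ be small, and put $\nu(x)=\max\{1,\|x\|\}$. Call a point $x$ \emph{$\ell$-blind} if $|\ip{u_l}x|\le\theta\nu(x)/3$ for all $l>\ell$. The oracle returns the value and the subgradient of least norm. Both depend only on the function near the query.

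For (a), take $n=L$ and $b=n^{-1/2}-n\theta$. Every node \emph{owns} every index $l\le n$, and has the loss
\[
f(x)=\frac1{1+n\theta}\max\Big\{-b,\ \max_{l\le n}\big[\ip{u_l}x+(n+1-l)\theta\nu(x)\big]\Big\}.
\]
This function is convex and $1$-Lipschitz. It attains its minimum $-b/(1+n\theta)$ at the unit vector $-n^{-1/2}\sum_lu_l$. If $x$ is $(n-1)$-blind, the term $l=n$ shows that $f(x)\ge0$. The error at such a point is at least
\begin{equation}\label{eq:gapa}
\frac{n^{-1/2}-n\theta}{1+n\theta}.
\end{equation}
The \emph{truncation at $\ell$} of this loss is obtained by deleting the terms with $l>\ell$.

For (b), take $n=2+\lfloor2L/r\rfloor$. Define
\[
h_1(x)=\max\{n^{-1/2}-\ip{u_1}x,\ \theta\nu(x)\},\qquad h_l(x)=\max\{\ip{u_{l-1}-u_l}x,\ \theta\nu(x)\}\quad(2\le l\le n).
\]
The nodes of the first set own the odd indices, those of the second set own the even indices, and the other nodes own none. Let
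\[
f_i=\frac1{\sqrt n+n\theta}\sum_{l\text{ owned by }i}h_l .
\]
Indices of equal parity involve disjoint sets of the vectors $u_l$, so $f_i$ is convex and $1$-Lipschitz. The unit vector $n^{-1/2}\sum_lu_l$ minimizes every $h_l$, with value $\theta$.

If $x$ is $(n-1)$-blind, telescoping gives $\sum_lh_l(x)\ge n^{-1/2}-\theta\nu(x)/3$. Also $\sum_lh_l(x)\ge\theta\nu(x)$. Combining these with weights $3/4$ and $1/4$ gives $\sum_lh_l(x)\ge\frac34n^{-1/2}$. Each index is owned by at least $N/4$ nodes, and $h_l\ge\theta$. So the error at $x$ is at least
\begin{equation}\label{eq:gapb}
\frac{\frac34n^{-1/2}-n\theta}{4(\sqrt n+n\theta)}.
\end{equation}
Here the truncation at $\ell$ replaces $h_l$ by $\theta\nu$ for $l>\ell$.

In both cases the truncation at $\ell$ depends only on $u_1,\dots,u_\ell$. Near an $\ell$-blind point, $f_i$ agrees with its truncation at $\ell+1$. Indeed, in (a) each term with $l\ge\ell+2$ is strictly below the term $\ell+1$, and in (b) we have $\ip{u_{l-1}-u_l}x<\theta\nu(x)$ for $l\ge\ell+2$. If $i$ does not own $\ell+1$, its truncations at $\ell+1$ and at $\ell$ are equal.

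\medskip\noindent\textit{Step 3: levels.}
Fix a good schedule and the random bits of the algorithm. Recursively, let $\ell_t$ be the largest $\ell_{t'}^+$ over the slots $t'<t$ with $i_{t'}\in H_{i_t}$, or $0$ if there is no such slot. Let $\ell_t^+=\ell_t+1$ if $i_t$ owns $\ell_t+1$, and $\ell_t^+=\ell_t$ otherwise.

If $\ell_t^+=\ell\ge1$, some chain contains slots that raise the level to $1,2,\dots,\ell$ in this order. In (a) this gives $\ell<L$. In (b) these slots alternate between the two sets. One step of a chain covers distance at most two, so $(\ell-1)r/2<L$. In both cases $\ell_t^+\le n-1$ for all $t$.

\medskip\noindent\textit{Step 4: the last direction stays hidden.}
Consider the modified run in which slot $t$ is answered from the truncation of $f_{i_t}$ at $\ell_t^+$. The memories read in slot $t$ are either initial or were last written in slots $t'<t$ with $i_{t'}\in H_{i_t}$. By induction, the query $x_t$ is a function of $u_1,\dots,u_{\ell_t}$, and everything written in slot $t$ is a function of $u_1,\dots,u_{\ell_t^+}$. The output is a function of $u_1,\dots,u_{n-1}$.

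Given $u_1,\dots,u_\ell$, each later $u_l$ is uniform on the unit sphere of their orthogonal complement. If $x$ is a function of $u_1,\dots,u_\ell$, Chebyshev's inequality therefore gives
\[
\Pr\big(|\ip{u_l}x|>\theta\nu(x)/3\big)\le\frac{9}{\theta^2(d-n)}\qquad(l>\ell).
\]
So, except with probability $9n(T+1)/(\theta^2(d-n))$, every $x_t$ is $\ell_t$-blind and the output is $(n-1)$-blind. On this event, Step 2 and induction on $t$ show that the true run equals the modified run.

\medskip\noindent\textit{Step 5: conclusion.}
The schedule is good with probability at least $1/2$, and the error is always nonnegative. Take $\theta$ small and then $d$ large. By \eqref{eq:gapa} and \eqref{eq:gapb}, the expected error, averaged over the $u_l$, has a lower bound arbitrarily close to
\[
\frac1{2\sqrt L}>\frac1{6\sqrt\sigma}\quad\text{in (a)},\qquad\frac3{32n}\ge\frac1{160}\min\Big\{1,\frac r\sigma\Big\}\quad\text{in (b)}.
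\]
In (b) we used $n\le2+13\sigma/r\le15\max\{1,\sigma/r\}$. Some fixed choice of the $u_l$ does at least as badly as the average. This proves (a) and (b).

For (c), let $\X$ be the unit ball and $\kappa=1/(6\sqrt\sigma)$. Add $\frac\kappa2\psi$ to the losses in (a), where $\psi(x)=\|x\|^2$ on $\X$ and $\psi(x)=2\|x\|-1$ outside. Add its value and gradient to the oracle answers. The new losses are convex, $2$-Lipschitz, and $\kappa$-strongly convex on $\X$. An algorithm for them is also an algorithm for the old losses, and the errors at a point of $\X$ differ by at most $\kappa/2$. By (a), some new instance has expected error at least
\[
\frac1{6\sqrt\sigma}-\frac\kappa2=\frac1{12\sqrt\sigma}=\frac{2^2}{288\,\kappa\sigma}.
\]
Rescaling the values and the variable gives the statement for arbitrary $B$ and $\kappa$. \done

\end{document}
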